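# Conservation laws for the means of controlled mean-field backward stochastic differential equations with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which triples $(\mathbb EY,\mathbb EZ,\mathbb Eu)$ can be produced by a controlled linear mean-field backward stochastic differential equation in $\mathbb R^n$ with bounded coefficients and scalar noise. Let $d$ be the number of independent linear identities, continuous in a natural energy norm, that all such triples satisfy. If the coefficients $A$ of $Y$ and $C$ of $Z$ are deterministic, the others being allowed to be random, then either $d=\infty$ or $d\le n^2$. The covariance of the control coefficient $B$ decides between the two cases, and every value $0,\dots,n^2$ occurs. If also $C=0$ and $n\ge2$, the sharp bound is $\binom n2+1$. The covariance condition gives no bound if $A$ or $C$ is random. For fully random coefficients, with $B$ having a limit in probability at the terminal time, we give a necessary and sufficient condition for the attainable triples to have finite codimension. As a consequence, we obtain existence and uniqueness criteria for the extended Lagrange multipliers of the associated linear-quadratic problem, taken in the dual of the energy space.

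**Keywords:** mean-field BSDE, random coefficients, extended Lagrange multiplier, tracking controllability, matrices of bounded rank.

**AMS Subject Classification:** 93B05, 93E20, 60H10, 49N10.

## 1 Introduction

Fix $0\le t_0<T$. Let $W$ be a scalar Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. We study the mean-field backward stochastic differential equation (MF-BSDE)

$$
\begin{cases}dY=\{AY+\bar A\,\mathbb EY+Bu+\bar B\,\mathbb Eu+CZ+\bar C\,\mathbb EZ\}\,dt+Z\,dW,\quad t\in[t_0,T],\\ Y(T)=\xi.\end{cases}\tag{1.1}
$$

The coefficients are bounded random matrices, and $\xi$ is a fixed square-integrable $\mathcal F_T$-measurable vector. The processes $Y,Z$ take values in $\mathbb R^n$, and the square-integrable control $u$ takes values in $\mathbb R^m$. We call $\eta^u=(\mathbb EY,\mathbb EZ,\mathbb Eu)$ the *mean profile* of $u$.

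For $t_0=0$, Xiong, Xu and Yang [13] minimize

$$
\begin{aligned}J(u)=\mathbb E\Big\{\langle GY(0),Y(0)\rangle+\int_0^T\big[&\langle QY,Y\rangle+\langle RZ,Z\rangle+\langle Nu,u\rangle\\&+\langle\bar Q\mathbb EY,\mathbb EY\rangle+\langle\bar R\mathbb EZ,\mathbb EZ\rangle+\langle\bar N\mathbb Eu,\mathbb Eu\rangle\big]dt\Big\}.\end{aligned}\tag{1.2}
$$

They prescribe the whole mean profile, enforce it with three extended Lagrange multipliers (ELMs), and then optimize over the profile. They leave open whether their equation for the ELMs, [13, (3.11)], has a unique solution. Behind this lies a question about the state equation alone.

**Problem (MP).** Which mean profiles are attainable? How many independent linear identities do all of them satisfy?

We call such identities *conservation laws*. With deterministic coefficients there are infinitely many, since the means obey an ordinary differential equation. When $B$ is random, $\mathbb Eu$ no longer determines $\mathbb E[Bu]$, and one might expect every law to disappear. But take

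$$dY=\Big(\frac{u}{1+\psi}-Z\Big)dt+Z\,dW,\quad Y(T)=0,\qquad\text{where}\quad d\psi=dt+\psi\,dW,\quad\psi(0)=0 .$$

Itô's formula for $(1+\psi)Y$ gives $\mathbb EY(0)+\int_0^T(\mathbb EY-\mathbb EZ+\mathbb Eu)\,dt=0$ for every $u$. Our results show that, up to a factor, this system has no other law.

Backward linear-quadratic problems were treated by Li, Sun and Xiong [6] with mean-field terms and deterministic coefficients, and by Sun and Wang [10] with random coefficients and no mean-field terms. The ELM method is due to Xiong and Xu [12], for forward equations. They introduce the set of attainable mean trajectories and note that their multiplier is unique under an additional condition.

Most related controllability results concern endpoints. See Peng [8] for backward-structured systems, and Ye and Yu [14] and Sun, Yuan and Zuo [11] for mean-field systems. Attainability of an expectation at one time, with random coefficients, is studied by Zhang and Zhang [16] and by Shao, Xu and Zhang [9]. For deterministic systems, Zamorano and Zuazua [15] treat the tracking of a whole output by duality, and Liu, Lü and Zhang [7] relate finite codimensional controllability to observability estimates. We use these duality principles. We know of no earlier work that counts the constraints on the profile $(\mathbb EY,\mathbb EZ,\mathbb Eu)$.

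Our main contribution is a gap theorem. For deterministic $A$ and $C$, the number of conservation laws is either infinite or at most $n^2$, and this bound is sharp. We also characterize exact attainability up to finitely many conditions. This second result allows all coefficients to be random and assumes that $B$ has a limit in probability at $T$.

When $C=0$, the algebraic step in the gap theorem is the Atkinson–Lloyd bound for linear spaces of matrices of bounded rank [1], whose extremal case is given by skew-symmetric matrices (see [4]). We reprove the form that we need. When $C\ne0$, the relevant random matrices lie on curved varieties, and we need a different rank reduction and a different extremal example.

Section 2 sets up the duality, and Section 3 states the results. Section 4 proves the gap theorem. Section 5 treats exact attainability and the ELMs, and Section 6 constructs the examples.

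## 2 Preliminaries

Unless stated otherwise, functions are defined on $[t_0,T]$. We write $\mathbb L^2$ for deterministic square-integrable functions and $L^2_{\mathbb F}$ for progressively measurable square-integrable processes. The control space is $\mathcal U=L^2_{\mathbb F}(\mathbb R^m)$. The letter $K$ denotes a constant that may change from line to line, and
$$a=-A^\top,\qquad c=-C^\top .$$

Assumption (H1) is in force throughout. Assumption (H2) is used only in Corollary 3.4.

**(H1)** $A,\bar A,B,\bar B,C,\bar C$ are bounded and progressively measurable.

**(H2)** $G$ is a positive semidefinite matrix. The weights $Q,\bar Q,R,\bar R,N,\bar N$ are bounded, progressively measurable and positive semidefinite, and $N\ge\delta I_m$ for some $\delta>0$.

We use the following standard fact ([3]; see also [13, Theorem 2.1]). If $Bu+\bar B\mathbb Eu$ is replaced by any $f\in L^2_{\mathbb F}$, then (1.1) has a unique solution with $Y$ continuous, $\mathbb E\sup|Y|^2<\infty$ and $Z\in L^2_{\mathbb F}$.

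The *energy space* $\mathcal E$ consists of the triples $\eta=(\alpha,\beta,\gamma)$ with $\alpha$ absolutely continuous, $\alpha(T)=0$, and
$$\|\eta\|^2=\int_{t_0}^T\Big(|\alpha'|^2+\frac{|\beta|^2}{T-t}+|\gamma|^2\Big)dt<\infty .$$
The weight $1/(T-t)$ is familiar from the representation of random variables by adapted Lebesgue integrals [2]. The dual $\mathcal E'$ consists of the deterministic triples $\mu=(x,h,\ell)$ with
$$\|\mu\|^2=\int_{t_0}^T|\mu(t)|_t^2\,dt<\infty,\qquad |(x,h,\ell)|_t^2=|x|^2+(T-t)|h|^2+|\ell|^2 .$$
The pairing is
$$\langle\mu,\eta\rangle=\int_{t_0}^T\big(-\langle x,\alpha'\rangle+\langle h,\beta\rangle+\langle\ell,\gamma\rangle\big)dt .$$

Call $\mu$ *regular* if $\mu=(\int_{t_0}^\cdot\lambda_1\,ds,\lambda_2,\lambda_3)$ with $\lambda_i\in\mathbb L^2$. Then $\langle\mu,\eta\rangle=\langle\lambda,\eta\rangle_{\mathbb L^2}$. The regular elements are dense in $\mathcal E'$, and they are the multipliers considered in [13].

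For $\mu\in\mathcal E'$ put $\mathring X(t)=x(t)+\int_{t_0}^th\,dW$, and consider the adjoint equation

$$X(t)=\mathring X(t)+\int_{t_0}^taX\,ds+\int_{t_0}^tcX\,dW.\tag{2.1}$$

Let $\mathcal Ku$ be the mean profile of $u$ when $\xi,\bar A,\bar B,\bar C$ are replaced by zero. For $\eta\in\mathbb L^2$ let $\mathcal V\eta=(\mathbb EY,\mathbb EZ,0)$, where
$$dY=\{AY+CZ+\bar A\alpha+\bar C\beta+\bar B\gamma\}dt+Z\,dW,\qquad Y(T)=0 .$$
Finally, set $\mathcal R=\{\eta^u-\eta^0:u\in\mathcal U\}$, where $\eta^0$ is the profile of $u=0$. The set of attainable profiles is $\eta^0+\mathcal R$.

**Lemma 2.1.**

(i) *Equation (2.1) has a unique solution $X^\mu\in L^2_{\mathbb F}$. This solution determines $(x,h)$, and*
$$\mathbb E|X^\mu(t)-\mathring X(t)|^2\le K\,\mathbb E\int_{t_0}^t|\mathring X|^2ds .\tag{2.2}$$

(ii) *$\mathcal K:\mathcal U\to\mathcal E$ is bounded, and $\mathcal K^*\mu=\ell-B^\top X^\mu$.*

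(iii) *$I-\mathcal V$ is an isomorphism of $\mathcal E$, and $\mathcal R=(I-\mathcal V)^{-1}\operatorname{ran}\mathcal K$.*

*Proof.* (i) We have $\mathbb E\int_{t_0}^T|\mathring X|^2dt=\int_{t_0}^T(|x|^2+(T-t)|h|^2)dt$. Thus (2.1) is a linear SDE for $X-\mathring X$ with square-integrable forcing, and Gronwall's inequality gives (2.2). By (2.1), $X$ determines $\mathring X$, and hence $x=\mathbb E\mathring X$ and $h$.

(ii) Write $\mathcal Ku=(\alpha,\beta,\gamma)$. The standard BSDE estimate gives $\|\alpha'\|_{\mathbb L^2}+\|\gamma\|_{\mathbb L^2}\le K\|u\|$, and $\alpha(T)=0$. For regular $\mu$, Itô's formula for $\langle X^\mu,Y\rangle$ gives
$$\langle\lambda,\mathcal Ku\rangle_{\mathbb L^2}=\mathbb E\int_{t_0}^T\langle\ell-B^\top X^\mu,u\rangle dt .$$
By (i), the right side is at most $K\|\mu\|\|u\|$. Take $\lambda=(0,\mathbf 1_{[t_0,\sigma]}\beta/(T-t),0)$ and let $\sigma\uparrow T$. This yields $\int_{t_0}^T|\beta|^2(T-t)^{-1}dt\le K\|u\|^2$. The formula for $\mathcal K^*$ follows by density.

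(iii) By (ii) with $B=I_n$, the map $\mathcal V:\mathbb L^2\to\mathcal E$ is bounded. Let $\zeta\in\mathcal E$. The equation $\eta=\zeta+\mathcal V\eta$ says that $\eta=\zeta+(\mathbb EY,\mathbb EZ,0)$, where $(Y,Z)$ solves the MF-BSDE with zero terminal value and $f=\bar A\zeta_1+\bar C\zeta_2+\bar B\zeta_3$. It therefore has exactly one solution, which lies in $\mathcal E$. Finally, linearity gives $\eta^u-\eta^0=\mathcal Ku+\mathcal V(\eta^u-\eta^0)$. ∎

In particular, not every square-integrable profile is attainable. So [13, Lemma 3.3], which provides a constrained minimizer, must be restricted to $\eta\in\eta^0+\mathcal R$.

## 3 Main results

A *conservation law* is an element of $\mathcal E'$ that vanishes on $\mathcal R$. Let $d$ be the dimension of the space of conservation laws. Equivalently, $d$ is the codimension of the closure of $\mathcal R$ in $\mathcal E$. By Lemma 2.1,

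$$d=\dim\mathcal N,\qquad \mathcal N=\{\mu\in\mathcal E':B^\top X^\mu=\ell\quad dt\otimes d\mathbb P\text{-a.e.}\}.\tag{3.1}$$

Thus $d$ depends only on $A,B,C$. Introduce the covariance matrix
$$\Xi(t)=\mathbb E\big[(B(t)-\mathbb EB(t))(B(t)-\mathbb EB(t))^\top\big].$$
For $p\in\mathbb R^n$, we have $\Xi(t)p=0$ exactly when $B(t)^\top p$ is deterministic.

**Theorem 3.1.** *Let (H1) hold, and let $A$ and $C$ be deterministic.*

(i) *If $\Xi$ is singular on a set of positive measure, then $d=\infty$.*

(ii) *If $\Xi>0$ a.e., then $d\le n^2$.*

(iii) *If $\Xi>0$ a.e. and $C=0$, then $d\le\binom n2+1$.*

The next theorem shows that the bounds are sharp and that neither $A$ nor $C$ may be random.

**Theorem 3.2.** *Let $t_0=0$. There are systems satisfying (H1), with $\Xi>0$ a.e., of each of the following kinds.*

(i) *For every $n\ge1$: $A,C$ are deterministic, $m=1$ and $d=n^2$. With $m=n+1$, every value $d\in\{0,\dots,n^2\}$ occurs for deterministic $A,C$.*

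(ii) *For every $n\ge2$: $A=C=0$, $m=1$, $\mathcal R$ is closed, $d=\binom n2+1$, and all elements of $\mathcal N$ are regular.*

(iii) *For every $k\ge1$: $n=m=1$, $C=0$, $A$ is random and $d=k$.*

(iv) *For every $k\ge1$: $n=2$, $m=1$, $A=0$, $C$ is random and $d\ge k$.*

Theorem 3.1 concerns the closure of $\mathcal R$. To describe $\mathcal R$ itself we need a Gramian. For $\tau\le T$, let $(\Gamma_\tau,\Pi_\tau)$ solve the linear BSDE

$$d\Gamma=-(\Gamma a+a^\top\Gamma+c^\top\Gamma c+\Pi c+c^\top\Pi+BB^\top)dt+\Pi\,dW,\qquad\Gamma(\tau)=0.\tag{3.2}$$

For $\tau=T$, this is the Riccati equation of [10, 13] with $Q=R=0$ and $N=I_m$. Let $d\Psi=a\Psi\,dt+c\Psi\,dW$ with $\Psi(t_0)=I_n$, and put $\Psi(s,t)=\Psi(s)\Psi(t)^{-1}$. Itô's formula gives

$$\Gamma_\tau(t)=\mathbb E\Big[\int_t^\tau\Psi(s,t)^\top B(s)B(s)^\top\Psi(s,t)\,ds\,\Big|\,\mathcal F_t\Big].\tag{3.3}$$

Hence $0\le\Gamma_\tau(t)\le K(\tau-t)$ and $0\le\Gamma_T(t)-\Gamma_\tau(t)\le K(T-\tau)$. For deterministic vectors $x,h,\ell$, define
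$$q^\tau_t(x,h,\ell)=\mathbb E|\ell-B(t)^\top x|^2+\mathbb E\big\langle\Gamma_\tau(t)(h+c(t)x),\,h+c(t)x\big\rangle .$$

**Theorem 3.3.** *Let (H1) hold. All coefficients may be random.*

(i) *If $B$ is continuous in probability on $[t_0,T]$ and $\Xi(t)>0$ for every $t\in[t_0,T]$, then $\mathcal R=\mathcal E$.*

(ii) *Suppose that $B(t)$ converges in probability as $t\uparrow T$. Then $\mathcal R$ is closed and of finite codimension in $\mathcal E$ if and only if, for some $\kappa>0$,*
$$q^T_t(v)\ge\kappa|v|_t^2\qquad\text{for a.e. }t\text{ and all }v\in\mathbb R^{2n+m}.\tag{3.4}$$
*Condition (3.4) holds whenever $\Xi$ is uniformly positive definite a.e.*

For example, let $t_0>0$ and $B=(\cos W,\dots,\cos nW)^\top$. By (i), one scalar control attains every profile in $\eta^0+\mathcal E$, that is, it prescribes $2n+1$ functions at once. At $t_0=0$ the hypothesis of (i) cannot hold, because $\mathcal F_0$ is trivial. Part (ii) still applies there, and the codimension can be positive by Theorem 3.2(ii).

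We now return to the cost (1.2), with $t_0=0$. Fix an attainable $\eta$. Replace $(\mathbb EY,\mathbb EZ,\mathbb Eu)$ by $\eta$ in (1.1) and (1.2), and denote the resulting cost by $\hat J_\eta$. By linearity, the mean profile of this frozen system minus $\eta$ equals $\mathcal Ku-(I-\mathcal V)(\eta-\eta^0)$. We call $\mu\in\mathcal E'$ an *ELM for $\eta$* if this difference vanishes at the minimizer of
$$u\mapsto\hat J_\eta(u)+2\big\langle\mu,\ \mathcal Ku-(I-\mathcal V)(\eta-\eta^0)\big\rangle .$$
The regular ELMs are exactly the solutions of [13, (3.11)].

**Corollary 3.4.** *Let (H1) and (H2) hold, let $t_0=0$, and let $\eta$ be attainable. The set of ELMs for $\eta$ is either empty or a translate of $\mathcal N$. It is nonempty if $B$ has a limit in probability at $T$ and (3.4) holds.*

So if $A,C$ are deterministic and $\Xi>0$ a.e., the solutions of [13, (3.11)] have at most $n^2$ free parameters. For the system in Theorem 3.2(ii), with $\xi=0$ and $\eta=0$, they have exactly $\binom n2+1$.

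## 4 The proof of Theorem 3.1

In this section $a$ and $c$ are deterministic. We will write a finite family of adjoint solutions as one matrix-valued process and study its rank.

Let $V$ be a finite-dimensional space and let $t_0<T'\le T$. On $[t_0,T']$, let $\hat c$ be a bounded deterministic $n\times n$ matrix function. Let $H$ be a deterministic square-integrable function with values in $\operatorname{Hom}(V,\mathbb R^n)$. Consider

$$dU=\tfrac12\hat c(\hat cU+H)\,dt+(\hat cU+H)\,dW,\qquad U(t_0)=0.\tag{4.1}$$

Let $\mathcal P$ be the space of real polynomials of degree at most $n$ on $\operatorname{Hom}(V,\mathbb R^n)$. Define $D_t:\mathcal P\to\mathcal P$ and $\mathcal I_t\subset\mathcal P$ by
$$D_tf(M)=\nabla f(M)\cdot(\hat c(t)M+H(t)),\qquad \mathcal I_t=\{f\in\mathcal P:f(U(t))=0\text{ a.s.}\}.$$

**Lemma 4.1.**

(a) *$\mathcal I_t$ is nonincreasing in $t$. There is a partition $t_0=s_0<\dots<s_L=T'$ such that $\mathcal I_t$ is constant on each $(s_{j-1},s_j]$.*

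(b) *$D_t\mathcal I_t\subset\mathcal I_t$ for a.e. $t$.*

(c) *If $f\in\mathcal P\setminus\mathcal I_t$, then $f(U(t))\ne0$ a.s.*

*Proof.* Itô's formula reads $df(U)=\frac12D_t^2f(U)\,dt+D_tf(U)\,dW$. Since $\|D_t\|$ is square integrable, the equation $S'=-\frac12D_t^2S$, $S(t_0)=I$, defines invertible operators $S(t)$ on $\mathcal P$. Put $\hat D_t=S(t)^{-1}D_tS(t)$, and define a random linear functional by $\nu(t)f=(S(t)f)(U(t))$. Then

$$d\nu=\nu\hat D_t\,dW,\tag{4.2}$$

so $\nu$ is a continuous square-integrable martingale.

Let $\mathcal J_t=S(t)^{-1}\mathcal I_t=\{f:\nu(t)f=0\text{ a.s.}\}$. These spaces are nonincreasing by the martingale property. By continuity, $\mathcal J_t=\bigcap_{s<t}\mathcal J_s$ for $t>t_0$. As $\dim\mathcal P<\infty$, there is a partition such that $\mathcal J_t$ is constant on each $(s_{j-1},s_j]$.

Fix one such interval and call the constant space $\mathcal J$. For $f\in\mathcal J$, the martingale $\nu f$ vanishes on this interval, and so does its integrand. Hence $\hat D_t\mathcal J\subset\mathcal J$ for a.e. $t$ there, which is (b).

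The operator $S(t)^{-1}S(s_{j-1})$ solves a linear equation with coefficient $\frac12\hat D_t^2$, starting from the identity. It therefore maps $\mathcal J$ onto $\mathcal J$. For $t\in(s_{j-1},s_j]$ we get
$$\mathcal I_t=S(t)\mathcal J=S(s_{j-1})\mathcal J\subset S(s_{j-1})\mathcal J_{s_{j-1}}=\mathcal I_{s_{j-1}},$$
which is (a).

For (c) we use the rotation device familiar from Gaussian zero–one laws [5]. Iterating (4.2) expands $F=f(U(t))$ in iterated Wiener integrals, the $k$-th of which has $L^2$ norm at most $K^{k+1}/\sqrt{k!}$. On an extended space take an independent Brownian motion $W'$. Let $F_\theta$ be the same series with $W$ replaced by $W\cos\theta+W'\sin\theta$.

The $k$-th term of $F_\theta$ is a sum of $2^k$ iterated integrals in $(W,W')$. Each obeys the same norm bound and is multiplied by some $\cos^i\theta\sin^{k-i}\theta$. Almost surely, therefore, the series converges locally uniformly on $\mathbb C$, and $\theta\mapsto F_\theta$ is entire.

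For real $\theta$, $F_\theta$ has the law of $F$. Moreover $F_0$ and $F_{\pi/2}$ are independent. A nonzero entire function has at most countably many zeros, so Fubini's theorem gives
$$\mathbb P(F=0)=\int_0^1\mathbb P(F_\theta=0)\,d\theta=\mathbb P(F_\cdot\equiv0)\le\mathbb P(F_0=F_{\pi/2}=0)=\mathbb P(F=0)^2 .$$
Thus $\mathbb P(F=0)\in\{0,1\}$. ∎

Apply the lemma to minors. For every subspace $V'\subset V$, the rank of $U(t)|_{V'}$ equals a deterministic number $r_t(V')$ almost surely. This number is constant on each $(s_{j-1},s_j]$. We write $r=r_{T'}$.

**Lemma 4.2.** *Let $M,H_0\in\operatorname{Hom}(V',\mathbb R^n)$, let $\rho=\operatorname{rank}M$, and let $c_0$ be an $n\times n$ matrix. Suppose that all minors of order $\rho+1$ have zero derivative at $M$ in the direction $c_0M+H_0$. If $M$ has rank $\rho$ on $\ker H_0$, then $\operatorname{im}H_0\subset\operatorname{im}M$.*

*Proof.* Choose bases in which $M=\operatorname{diag}(I_\rho,0)$. The condition on the minors says that the lower right block of $c_0M+H_0$ vanishes. Hence $H_0\ker M=(c_0M+H_0)\ker M\subset\operatorname{im}M$. The rank assumption means that $V'=\ker H_0+\ker M$, and the conclusion follows. ∎

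*Proof of Theorem 3.1.* (i) Take any bounded measurable $p$ with $\Xi p=0$. Such functions form an infinite-dimensional space. For
$$\mu=\Big(p-\int_{t_0}^\cdot ap\,ds,\ -cp,\ \mathbb E[B]^\top p\Big)$$
we have $X^\mu=p$, and so $\mu\in\mathcal N$.

(ii) Let $V\subset\mathcal N$ be finite dimensional. Choose $T'<T$ so that restriction to $[t_0,T']$ is injective on $V$. We work on $[t_0,T']$, where $h$ is square integrable.

**Step 1: Reduction to (4.1).** Let $\Phi'=(a-\frac12c^2)\Phi$ with $\Phi(t_0)=I_n$. Put $\hat c=\Phi^{-1}c\Phi$ and $\hat B=\Phi^\top B$. For $\mu\in V$ set
$$g=\Phi^{-1}(cx+h),\qquad z=\int_{t_0}^\cdot\big(\Phi^{-1}ax-\tfrac12\hat cg\big)ds,\qquad H=g+\hat cz,\qquad y=z+\Phi^{-1}x .$$
The process $\hat X=\Phi^{-1}(X^\mu-x)$ starts at zero and satisfies
$$d\hat X=(\tfrac12\hat c^2\hat X+\Phi^{-1}ax)\,dt+(\hat c\hat X+g)\,dW .$$
Hence $U=\hat X-z$ solves (4.1), and $X^\mu=\Phi(y+U)$.

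All these objects are linear in $\mu$, so we regard $U,H,y,\ell$ as linear maps on $V$. Of the four, only $U$ is random. By (3.1), for a.e. $t$,

$$\hat B(t)^\top\big(y(t)+U(t)\big)=\ell(t)\quad\text{a.s.}\tag{4.3}$$

Call $t$ *good* if (4.3) and Lemma 4.1(b) hold at $t$ and $\Xi(t)>0$. Almost every time is good.

Suppose that $H\mu=0$ a.e. for some $\mu\in V$. Then $X^\mu$ is deterministic. Since $B^\top X^\mu$ is also deterministic and $\Xi>0$, we get $X^\mu=0$, and so $\mu=0$.

**Step 2: Lowering the rank.** We claim that every nonzero subspace $V'\subset V$ has a subspace $V''$ of codimension at most $n$ with $r(V'')<r(V')$.

Let $\tau$ be the least time after which $H|_{V'}=0$ a.e. By Step 1, $\tau>t_0$, so $\tau\in(s_{j-1},s_j]$ for some $j$. After $\tau$, the process $U|_{V'}$ solves a homogeneous linear equation, whose fundamental matrix is invertible. Thus $r_\tau=r$ on subspaces of $V'$.

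By the minimality of $\tau$, there is a good $t\in(s_{j-1},\tau)$ with $H_0:=H(t)|_{V'}\neq0$. We have $r_t=r$ on subspaces of $V'$. Put $M=U(t)|_{V'}$.

If $r(\ker H_0)<r(V')$, take $V''=\ker H_0$. Otherwise, Lemmas 4.1(b) and 4.2 give $\operatorname{im}H_0\subset\operatorname{im}M$ a.s. Fix a nonzero $p\in\operatorname{im}H_0$. Since $\Xi(t)>0$, some column $b$ of $\hat B(t)$ satisfies $\mathbb P(b^\top p\ne0)>0$. Let $\ell_b$ be the corresponding row of $\ell(t)$. By (4.3), the matrix
$$\begin{pmatrix}y(t)+U(t)\\ \ell_b\end{pmatrix},$$
which has $n+1$ rows, has rank at most $n$ a.s.

Its minors of order $n+1$ are polynomials of degree at most $n$ in $U(t)$. They belong to $\mathcal I_t\subset\mathcal I_{t_0}$, so they vanish at $U=0$. Consequently
$$V''=V'\cap\ker y(t)\cap\ker\ell_b$$
has codimension at most $n$ in $V'$. By (4.3), $b^\top M=0$ on $V''$. On the event $\{b^\top p\ne0\}$ we therefore have $p\in MV'\setminus MV''$. Ranks are deterministic, so $r(V'')<r(V')$. This proves the claim.

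Iterating the claim gives

$$\dim V'\le n\,r(V')\qquad\text{for all }V'\subset V.\tag{4.4}$$

In particular $\dim V\le n^2$, which proves (ii).

(iii) Now $\hat c=0$. Fix a good $t\in(s_{L-1},T']$, so that $r_t=r$. The matrix $U(t)$ is centered Gaussian, and its support is a linear space $\mathcal S$. Put $M=y(t)+U(t)$. On any subspace $V'$, the rank of $M$ is a.s. equal to $\rho(V')$, the largest rank on $V'$ of an element of $y(t)+\mathcal S$.

Let $V_0=\ker\ell(t)$ and $\rho_0=\rho(V_0)$. By (4.3), $\hat B(t)^\top MV_0=0$. Since $\Xi(t)>0$,

$$\text{no nonzero deterministic vector belongs to }MV_0\text{ almost surely.}\tag{4.5}$$

In particular, $\rho_0\le n-1$.

Let $0\ne V'\subset V_0$. By (4.4), some element of $\mathcal S$ has a nonzero restriction $H_0$ to $V'$. For every real $s$, the matrix $M|_{V'}+sH_0$ has rank at most $\rho(V')$. Letting $s\to\infty$ shows that $\ker H_0$ has codimension at most $\rho(V')$ in $V'$. Differentiating the minors at $s=0$ and using Lemma 4.2 and (4.5) shows that $\rho(\ker H_0)<\rho(V')$. Iteration gives the Atkinson–Lloyd bound
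$$\dim V_0\le\rho_0+(\rho_0-1)+\dots+1 .$$

By (4.3), $\ker M\subset V_0$. Hence $\dim V-\dim V_0=\rho(V)-\rho_0\le n-\rho_0$, and
$$\dim V\le\binom{\rho_0}2+n\le\binom{n-1}2+n=\binom n2+1 .\qquad∎$$

## 5 Exact attainability and the multipliers

In this section all coefficients may be random. We need two estimates for $\mathcal K^*$. The first holds on short intervals.

**Lemma 5.1.** *For every $\kappa>0$ there is $\varepsilon>0$ with the following property. Suppose that $t_0\le\sigma<\tau\le T$ and*
$$\tau-\sigma\le\varepsilon,\qquad \Xi(\sigma)\ge\kappa I_n,\qquad \mathbb E|B(t)-B(\sigma)|^4\le\varepsilon^4\ \text{ on }[\sigma,\tau).$$
*Then every $\mu\in\mathcal E'$ that vanishes before $\sigma$ satisfies*
$$\mathbb E\int_\sigma^\tau|\mathcal K^*\mu|^2dt\ge\varepsilon\int_\sigma^\tau\big(|x|^2+(\tau-t)|h|^2+|\ell|^2\big)dt .$$

*Proof.* Denote the last integral by $\Delta^2$. Since $B(\sigma)$ is $\mathcal F_\sigma$-measurable,
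$$
\begin{aligned}\mathbb E|\ell(t)-B(\sigma)^\top\mathring X(t)|^2={}&\langle\Xi(\sigma)x(t),x(t)\rangle+|\ell(t)-\mathbb E[B(\sigma)]^\top x(t)|^2\\&+\int_\sigma^t\mathbb E|B(\sigma)^\top h(s)|^2ds .\end{aligned}
$$
So $\ell-B(\sigma)^\top\mathring X$ has norm at least $\kappa'\Delta$ in $L^2([\sigma,\tau]\times\Omega)$. Here $\kappa'>0$ depends only on $\kappa$ and the bound on $B$.

By (2.2), $B^\top(X^\mu-\mathring X)$ has norm at most $K\sqrt\varepsilon\,\Delta$. Since $\mathring X(t)$ is Gaussian, its $L^4$ and $L^2$ norms are comparable. Hölder's inequality then bounds the norm of $(B-B(\sigma))^\top\mathring X$ by $K\varepsilon\Delta$. It remains to take $\varepsilon$ small. ∎

The second estimate identifies $\|\mathcal K^*\mu\|^2$ up to a compact error.

**Lemma 5.2.** *Let $\tau\le T$, and let $\mu_k\to0$ weakly in the unweighted space $L^2(t_0,\tau)$. Then*
$$\mathbb E\int_{t_0}^\tau|\mathcal K^*\mu_k|^2dt-\int_{t_0}^\tau q_t^\tau(\mu_k(t))\,dt\to0 .$$

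*Proof.* On $[t_0,\tau]$ write $X^\mu=x+X_1+X_2$, where
$$X_1(t)=\Psi(t)\int_{t_0}^t\Psi^{-1}ax\,ds,$$
$$dX_2=aX_2\,dt+(cX_2+g)\,dW,\qquad X_2(t_0)=0,\qquad g=h+cx .$$

Along the sequence, $X_1(t)\to0$ a.s. for each $t$, by weak convergence. Also $|X_1|\le K\sup|\Psi|\sup|\Psi^{-1}|$, which is square integrable. So $X_1\to0$ in $L^2_{\mathbb F}$, and we may drop it.

All moments of $\sup|X_2|$ stay bounded along the sequence. Itô's formula for $\langle\Gamma_\tau X_2,X_2\rangle$, together with (3.2), gives
$$\mathbb E\int_{t_0}^\tau|B^\top X_2|^2dt=\mathbb E\int_{t_0}^\tau\big(\langle\Gamma_\tau g,g\rangle+2\langle(\Gamma_\tau c+\Pi_\tau)X_2,g\rangle\big)dt .$$
Expanding the square, we obtain
$$\mathbb E\int_{t_0}^\tau|\ell-B^\top(x+X_2)|^2dt=\int_{t_0}^\tau q_t^\tau(\mu)\,dt+\int_{t_0}^\tau\big\langle\mu(t),\mathbb E[F(t)X_2(t)]\big\rangle dt .$$
Here $F\in L^2_{\mathbb F}$ is a matrix process built from $B,c,\Gamma_\tau,\Pi_\tau$, and it does not depend on $\mu$.

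For a.e. $t$, the vector $\mathbb E[F(t)X_2(t)]$ is a bounded linear function of $\mu$, so it tends to zero along the sequence. It is dominated by $K(\mathbb E|F(t)|^2)^{1/2}$. It therefore tends to zero in $L^2(t_0,\tau)$. ∎

*Proof of Theorem 3.3.* By Lemma 2.1(iii), we may replace $\mathcal R$ by $\operatorname{ran}\mathcal K$.

(i) The bounded process $B$ is uniformly continuous in $L^4(\Omega)$, and $\Xi$ is uniformly positive definite. So there is $\theta>0$ such that Lemma 5.1 applies on every interval of length at most $2\theta$.

Suppose that $\mathcal K^*\mu_k\to0$. Suppose also that $\mu_k\mathbf 1_{[t_0,\sigma]}\to0$, which is trivial for $\sigma=t_0$. Then $\mathcal K^*(\mu_k\mathbf 1_{(\sigma,T]})\to0$. Apply Lemma 5.1 with $\tau=\min(\sigma+2\theta,T)$. If $\tau=T$, it gives $\mu_k\to0$. Otherwise it gives $\mu_k\mathbf 1_{[t_0,\sigma+\theta]}\to0$. After finitely many steps we get $\mu_k\to0$. Thus $\mathcal K^*$ is bounded below, and $\mathcal K$ is onto.

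(ii) We use Weyl's criterion for the essential spectrum of $\mathcal K\mathcal K^*$. The range of $\mathcal K$ is closed and of finite codimension if and only if no weakly null sequence of unit vectors satisfies $\mathcal K^*\mu_k\to0$. In that case there is $\kappa_0>0$ with $\liminf\|\mathcal K^*\mu_k\|^2\ge\kappa_0$ for all such sequences.

*Necessity.* Suppose that (3.4) fails with $\kappa=\kappa_0/2$. Then there are a rational vector $v$ and $\sigma<T$ such that $q_t^T(v)<\kappa|v|_t^2$ on a subset of $[t_0,\sigma]$ of positive measure. Split this subset into infinitely many disjoint sets $E_k$ of positive measure. Let $\mu_k$ be $v\mathbf 1_{E_k}$, normalized in $\mathcal E'$. This sequence is weakly null both in $\mathcal E'$ and in $\mathbb L^2$. Lemma 5.2 gives $\limsup\|\mathcal K^*\mu_k\|^2\le\kappa_0/2$, a contradiction.

*Sufficiency.* Testing (3.4) on $v=(x,0,\mathbb E[B(t)]^\top x)$ gives $\Xi(t)\ge(\kappa-K(T-t))I_n$ a.e. Since $B$ has a limit at $T$, we can choose $\sigma<T$ so that Lemma 5.1 applies on $[\sigma,T]$. Next choose $\tau\in(\sigma,T)$ so close to $T$ that $q_t^\tau(v)\ge\frac\kappa2|v|^2_t$ for a.e. $t\le\sigma$.

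Let $\mu_k\to0$ weakly in $\mathcal E'$, with $\mathcal K^*\mu_k\to0$. Since $q_t^\tau\ge0$, Lemma 5.2 gives $\mu_k\mathbf 1_{[t_0,\sigma]}\to0$. Lemma 5.1 then gives $\mu_k\mathbf 1_{(\sigma,T]}\to0$. So the $\mu_k$ cannot all be unit vectors.

*The last assertion.* Let $\Xi$ be uniformly positive definite. The first term of $q_t^T$ gives $|x|^2+|\ell|^2\le Kq^T_t(x,h,\ell)$. From (3.3) and the estimate $\mathbb E|\Psi(s,t)-I_n|^2\le K(s-t)$, we get $\mathbb E\Gamma_T(t)\ge K^{-1}(T-t)I_n$. Hence
$$(T-t)|h|^2\le K\,\mathbb E\langle\Gamma_T(h+cx),h+cx\rangle+K|x|^2\le Kq^T_t(x,h,\ell),$$
and (3.4) follows. ∎

*Proof of Corollary 3.4.* By (H2), $\hat J_\eta$ is a continuous, uniformly convex quadratic functional. It has a unique minimizer $u_\eta^*$ on the nonempty closed affine set $\{u:\mathcal Ku=(I-\mathcal V)(\eta-\eta^0)\}$. If the minimizer of the Lagrangian lies in this set, it equals $u^*_\eta$. So $\mu$ is an ELM if and only if
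$$\mathcal K^*\mu=-\tfrac12\nabla\hat J_\eta(u_\eta^*).$$
The solution set is empty or a translate of $\ker\mathcal K^*=\mathcal N$. The right side is orthogonal to $\ker\mathcal K$, so it lies in $\operatorname{ran}\mathcal K^*$ whenever $\mathcal K$ has closed range. Theorem 3.3(ii) completes the proof. ∎

## 6 The proof of Theorem 3.2

Here $t_0=0$, and $e_1,\dots,e_n$ is the standard basis. We specify $A$ and $C$ through $a=-A^\top$ and $c=-C^\top$.

*Proof of (i).* We split time into $n$ intervals and create $n$ conservation laws on each. Put $t_k=kT/n$ and $\mathsf I_k=[t_{k-1},t_k)$.

Define $g^k(t)\in\mathbb R^n$ by $g^k_k=1$ and $g^k_j=(t/T)^j$ for $j\ne k$. On the closure of $\mathsf I_k$, let
$$d\psi^k=g^k\,dt+\psi^k\,dW,\qquad\psi^k(t_{k-1})=0 .$$
Variation of constants gives $0\le\psi^k_j\le\psi^k_k$. On $\mathsf I_k$ set
$$a=e_k\sum_{j\ne k}g^k_je_j^\top,\qquad c=e_ke_k^\top,\qquad B=\frac{e_k-\sum_{j\ne k}\psi_j^ke_j}{1+\psi^k_k}.$$
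These coefficients are bounded, and $a,c$ are deterministic.

We first check that $\Xi(t)>0$ for $t\in(t_{k-1},t_k)$. Suppose that $\langle\psi^k(t),v\rangle$ is deterministic for some $v\in\mathbb R^n$. Then $\int_{t_{k-1}}^t\langle\psi^k,v\rangle dW$ is deterministic, and hence zero. It follows that $\langle\psi^k,v\rangle$, and then $\langle g^k,v\rangle$, vanish on $[t_{k-1},t]$. So $v=0$. Thus $1,\psi^k_1(t),\dots,\psi^k_n(t)$ are linearly independent, and $B(t)^\top p$ can be deterministic only for $p=0$.

Next, let $\zeta$ be a square-integrable $\mathcal F_{t_{k-1}}$-measurable vector, and put

$$X=\zeta+\langle\psi^k,\zeta\rangle e_k\quad\text{on }\mathsf I_k.\tag{6.1}$$

Direct computation gives

$$B^\top X=\zeta_k,\qquad dX=(aX+\zeta_ke_k)\,dt+(cX-\zeta_ke_k)\,dW.\tag{6.2}$$

Fix $k$ and $v\in\mathbb R^n$, and define $X$ on $[0,T)$ as follows.

- Before $t_{k-1}$, let $X=0$.
- On $\mathsf I_k$, use (6.1) with $\zeta=v$.
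- At $t_k$, subtract $v$, so that $X(t_k)=\langle\psi^k(t_k),v\rangle e_k$.
- On each later interval $\mathsf I_i$, use (6.1) with index $i$ and $\zeta=X(t_{i-1})$, with no further jumps.

Only the $i$-th coordinate moves during $\mathsf I_i$. So for $i>k$ we have $X(t_{i-1})\in\operatorname{span}(e_k,\dots,e_{i-1})$, and its $i$-th coordinate is zero. By (6.2), $X=X^\mu$ and $\mu\in\mathcal N$ for
$$x(t)=v\mathbf 1_{\mathsf I_k}(t)+v_ke_k\int_0^t\mathbf 1_{\mathsf I_k}\,ds,\qquad h=-v_ke_k\mathbf 1_{\mathsf I_k},\qquad\ell=v_k\mathbf 1_{\mathsf I_k}.$$

Summing over $k$, with $v=v^k$, gives a linear map $(v^1,\dots,v^n)\mapsto\mu\in\mathcal N$. If $k$ is the first index with $v^k\ne0$, then $x(t_{k-1}+)=v^k\neq 0$. So the map is injective and $d\ge n^2$. By Theorem 3.1(ii), the map is onto and $d=n^2$.

To obtain the smaller values, order the pairs $(k,j)$ lexicographically and fix an initial segment $\Lambda$. Append columns $b_1,\dots,b_n$ to $B$, defined on $\mathsf I_k$ by
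$$b_j=\begin{cases}0,&(k,j)\notin\Lambda,\\ e_j\cos W,&(k,j)\in\Lambda,\ j\ne k,\\ B\cos W,&(k,j)\in\Lambda,\ j=k.\end{cases}$$
The new space $\mathcal N$ is isomorphic to the subspace of the old one on which all the $b_j^\top X$ are deterministic. If $v^1=\dots=v^{k-1}=0$ and $(k,j)\in\Lambda$, then $b_j^\top X=v^k_j\cos W$ on $\mathsf I_k$. By induction on $k$, this subspace is given by $v^k_j=0$ for all $(k,j)\in\Lambda$. Hence $d=n^2-|\Lambda|$. ∎

*Proof of (ii).* Let $A=C=0$, and define
$$w_1(t)=t,\qquad w_{j+1}(t)=\int_0^t\sqrt s\,\cos(j\log s)\,dW(s)\quad(1\le j<n),\qquad B=\frac{t\,w}{|w|^2}.$$
Write $w/t=(1,\zeta)$, so that $B=(1,\zeta)/(1+|\zeta|^2)$ and $|B|\le1$. The vector $\zeta(t)$ is centered Gaussian, with covariance entries
$$\int_0^1s\cos(i\log(ts))\cos(j\log(ts))\,ds .$$
This matrix is positive definite, and it is continuous and periodic in $\log t$.

An identity $p_1+\langle p',\zeta\rangle=\kappa(1+|\zeta|^2)$ forces $\kappa=0$ and $(p_1,p')=0$. Hence $\Xi(t)>0$, and by periodicity $\Xi$ is uniformly positive definite on $(0,T]$. By Theorem 3.3(ii), $\mathcal R$ is closed.

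For $\kappa\in\mathbb R$ and a skew-symmetric matrix $\Theta$, put $X=(\kappa I_n+\Theta)w$. Then $B^\top X=\kappa t$. Moreover $X=x+\int_0^\cdot h\,dW$, with $x$ linear in $t$ and $h$ bounded. The components of $w$ are linearly independent, so this gives $\binom n2+1$ independent regular elements of $\mathcal N$. By Theorem 3.1(iii), they span $\mathcal N$. ∎

*Proof of (iii).* Put $t_j=jT/k$ and
$$\phi(t)=\sin^2(k\pi t/T)\int_0^t\cos W(s)\,ds,\qquad a=\phi',\qquad B=e^{-\phi},\qquad c=0 .$$
Then $\Xi(t)>0$ except at the points $t_j$. We have $\mu\in\mathcal N$ if and only if $X^\mu=\ell e^\phi$, that is,
$$\ell(t)e^{\phi(t)}=x(t)+\int_0^t\ell\,de^\phi+\int_0^th\,dW .$$
If $\ell$ is constant on each $(t_{j-1},t_j)$, this holds with $x=\ell$ and $h=0$, because $\phi(t_j)=0$.

Conversely, let $\mu\in\mathcal N$, and let $F=e^\phi-\mathbb Ee^\phi$, which has uniformly Lipschitz paths. Subtracting expectations gives
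$$\ell(t)F(t)=\int_0^t\ell\,dF+\int_0^th\,dW .$$
Fix $s\in(t_{j-1},t_j)$, multiply by $F(s)$, and take expectations. By the martingale representation of $F(s)$, the right side becomes absolutely continuous in $t$ near $s$. The factor $\mathbb E[F(t)F(s)]$ on the left is Lipschitz and positive near $s$. So $\ell$ has an absolutely continuous version near $s$.

There we obtain $\ell'F\,dt=h\,dW$, which forces $h=0$ and $\ell'=0$. Thus $\ell$ is constant on each of the $k$ intervals. Since $\ell$ determines $X^\mu$, and hence $\mu$, we conclude that $d=k$. ∎

*Proof of (iv).* Put $t_j=jT/(k+1)$ and $E_0=\Omega$. For $1\le j\le k$ define
$$E_j=\{W(t_1)>0,\dots,W(t_j)>0\},\qquad F_j=E_{j-1}\setminus E_j,$$
$$\zeta_j(t)=\mathbf 1_{F_j}\big(W(t\wedge t_{j+1})-W(t\wedge t_j)\big).$$
Let $a=0$. On $[0,t_1)$ take $c=0$ and $B=(\cos W,\sin W)^\top$. On $[t_j,t_{j+1})$ take
$$c=\mathbf 1_{F_j}e_2e_1^\top,\qquad B=\mathbf 1_{E_{j-1}}\frac{e_2-\zeta_je_1}{1+|\zeta_j|}.$$
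For $t>t_j$, the variable $\zeta_j(t)$ has full support conditionally on $F_j$. It follows that $\Xi>0$ a.e.

For $\mu_j=(e_1\mathbf 1_{[t_j,t_{j+1})},0,0)$, the solution of (2.1) is $X=e_1\mathbf 1_{[t_j,t_{j+1})}+\zeta_je_2$. It is orthogonal to $B$ up to time $t_{j+1}$. Afterwards $X$ vanishes outside $F_j$, while $B$ vanishes on $F_j$. So $\mu_1,\dots,\mu_k\in\mathcal N$, and $d\ge k$. ∎

## References

[1] M. D. Atkinson and S. Lloyd, Primitive spaces of matrices of bounded rank, *J. Austral. Math. Soc. Ser. A* 30 (1981), 473–482.

[2] S. Biagini and G. Žitković, Representation of random variables as Lebesgue integrals, *Bernoulli* 30 (2024).

[3] R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, *Stochastic Process. Appl.* 119 (2009), 3133–3154.

[4] C. de Seguins Pazzis, From primitive spaces of bounded rank matrices to a generalized Gerstenhaber theorem, arXiv:1211.5118.

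[5] X. Fernique, Régularité des trajectoires des fonctions aléatoires gaussiennes, *Lecture Notes in Math.* 480, Springer, 1975.

[6] X. Li, J. Sun and J. Xiong, Linear quadratic optimal control problems for mean-field backward stochastic differential equations, arXiv:1610.02903.

[7] X. Liu, Q. Lü and X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.

[8] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994), 274–284.

[9] G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.

[10] J. Sun and H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients, arXiv:1912.12439.

[11] J. Sun, L. Yuan and X. Zuo, Exact controllability of backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy, arXiv:2609.23072.

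[12] J. Xiong and W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.

[13] J. Xiong, W. Xu and Y. Yang, Linear-quadratic control for mean-field backward stochastic differential equations with random coefficients, arXiv:2503.00369.

[14] W. Ye and Z. Yu, Exact controllability of linear mean-field stochastic systems and observability inequality for mean-field backward stochastic differential equations, *Asian J. Control* 24 (2022).

[15] S. Zamorano and E. Zuazua, Tracking controllability for finite-dimensional linear systems, arXiv:2407.18641.

[16] H. Zhang and X. Zhang, Stochastic linear quadratic optimal control problems with expectation-type linear equality constraints on the terminal states, *Systems Control Lett.* 177 (2023).
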